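# Speed Limits for Online Clustering of Moving Hyperplanes from Isotropic Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how fast $n$ hyperplanes in $\mathbb R^D$ can move before their points can no longer be clustered, and before the hyperplanes can no longer be tracked. In our model each frame holds $N\le cnD$ unlabeled, noiseless points, each a standard Gaussian on a uniformly chosen hyperplane, and $D\ge C\log n$. The normals stay a constant angle apart and move by at most $\delta$ per frame. Let $\lambda=nD\delta/N$, which is the order of the best tracking error when labels are given, and let $K=n\lambda$. We prove that without labels the minimax tracking error is of order $\min\{1,\lambda e^{\Theta(K^2)}\}$. The two tasks have different thresholds: segmentation breaks down at $K\asymp1$, and tracking only at $K\asymp\sqrt{\log n}$. Between the two, almost every point is misclassified, yet all the normals can be estimated with error $n^{-1+o(1)}$. The upper bounds are attained online and without initialization, by an exhaustive search. The lower bounds hold even for batch methods. For small $K$, a gated gradient recursion costing $O(nD)$ operations per point maintains the optimal error over horizons exponential in $D$, once it is accurately initialized.

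## 1 Introduction

Hyperplane clustering is the problem of fitting $n$ hyperplanes to points whose memberships are unknown. It arises in motion segmentation and in the identification of switched systems, and in both applications the hyperplanes may change while the data are being collected.

Vidal [1] proposed an online method for this situation, building on Generalized PCA [2] and on recursive identification of switched systems [3]. The method follows a polynomial of degree $n$ that vanishes on all the hyperplanes, so it estimates them without first assigning the points. It assumes an excitation condition that requires at least $\binom{n+D-1}{n}-1$ points per time window. Under this condition the error decays exponentially for static hyperplanes, while for moving ones it is only shown to be bounded. Later recursive methods alternate assignment and estimation [4, 5], and the guarantee in [5] is local and concerns constant parameters. Static mixtures with Gaussian data can now be learned in quasi-polynomial time [6] and, for linear regressions, in polynomial time [7].

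Tracking under drift has been analyzed for a single linear model [8], a density [9] and a halfspace [10]. The cost of unknown associations has been studied for matching two point clouds [11] and through Fisher information [12]. The works closest to ours in method detect one curve or path in a known background [13, 14]. None of these results says how fast unlabeled hyperplanes may move, or whether estimating them is any easier than segmenting their points.

In this paper, we answer both questions for isotropic data. Since $O(nD)$ noiseless points determine a static arrangement, one might expect a speed limit of order $N/(nD)$ per frame. This is right when the labels are known. Without labels the limits are

$$\delta\asymp\frac{N}{n^2D}\quad\text{for segmentation},\qquad\qquad \delta\asymp\frac{N\sqrt{\log n}}{n^2D}\quad\text{for tracking}.$$

An informal count explains these rates. A slab of width $s>1/n$ around a hyperplane contains a fraction $1/n$ of the data from that hyperplane, and a fraction of order $s$ from the others. Each frame therefore carries about $N/(n^2s)$ units of information about it. Describing its path to accuracy $s$ takes about $D\delta/s$ units per frame. The width cancels, so all $\log n$ scales between $1/n$ and $1$ become critical at the same speed. However, speeds at different scales add in squares, so every path has a scale at which its speed is only $\delta/\sqrt{\log n}$. Our tracker searches for that scale, and our lower bound uses paths that are equally rough at all scales.

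Finding a quiet scale by the pigeonhole principle is an idea from quantitative differentiation [16, 17]. Paths made of independent components at many scales appear in [15], and were used for detection lower bounds in [14]. In our problem the background is formed by the other hyperplanes, which are also unknown, and the data distributions are singular. Section 6 deals with both difficulties.

## 2 Tracking and segmentation of moving hyperplanes

In this section, we define the model and state the main results.

**Motions and data.** For unit vectors $a,b\in\mathbb R^D$, let $d(a,b)=\sqrt{1-(a^\top b)^2}$ be the sine of the angle between their hyperplanes. This is a metric on hyperplanes, and $d(a,b)\le\|a-b\|$. We write $d_H$ for the associated Hausdorff distance.

A *motion* of speed $\delta\in(0,2]$ consists of unit vectors $B(t)=\{b_j(t)\}_{j=1}^n$, $t\in\mathbb Z$, with $\|b_j(t+1)-b_j(t)\|\le\delta$. It is *separated* if $d(b_j(t),b_k(t))\ge1/2$ for all $t$ and $j\ne k$.

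Frame $t$ consists of points $x_1(t),\dots,x_N(t)$, and all points are independent. Each has a hidden label $J_i(t)$, uniform on $\{1,\dots,n\}$, and given $J_i(t)=j$ its law is $\mathcal N(0,I-b_j(t)b_j(t)^\top)$. Labels are thus not carried from frame to frame. The parameters $n$ and $\delta$ are known. We assume throughout that

$$n\ge2,\qquad D\ge C_0\log n,\qquad N\le c_0nD, \tag{1}$$

where $C_0$ is a large and $c_0$ a small absolute constant. The letters $c,C$ denote other positive absolute constants.

Some bound $D\gtrsim\log n$ is necessary for separated motions to exist. The bound on $N$ is also natural. If $N\ge CnD$, then with high probability a single frame has $D$ points on each hyperplane, and these determine a separated arrangement at any speed.

**Errors.** A *tracker* maps the frames up to time $t$ to a nonempty set $\hat B(t)$ of at most $n$ unit vectors. Let

$$\mathcal R=\inf_{\text{trackers}}\ \sup_{\text{separated motions}}\ \sup_t\ \mathbb E\,d_H(\hat B(t),B(t)),$$

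and let $\mathcal R_{\rm all}\ge\mathcal R$ be the same quantity over all motions.

As in [1], a *segmenter* attaches a normal vector to each point of the current frame. It errs if this vector is at distance at least $1/4$ from the normal of the hyperplane that generated the point. Let $\mathcal E$ be the minimax error probability, over separated motions and over points. Finally, put

$$\lambda=\frac{nD\delta}{N},\qquad K=n\lambda=\frac{n^2D\delta}{N}.$$

Notice that $\delta\le c_0\lambda$.

**Theorem 1** *Under (1),*

$$c\min\{1,\lambda e^{cK^2}\}\ \le\ \mathcal R\ \le\ C\min\{1,\lambda e^{CK^2}\}. \tag{2}$$

*Moreover,*

$$\mathcal R_{\rm all}\le\frac{CK}{\sqrt{\log n}},\qquad\qquad \mathcal R\ge1-C\Big(\frac{\sqrt{\log n}}{K}+\frac1{\sqrt{\log n}}+\frac{\log n}{D}\Big). \tag{3}$$

**Theorem 2** *Under (1), $\ 1-C/\sqrt{\min\{K,n\}}\le\mathcal E\le CK$.*

All the lower bounds remain valid for methods that also see the future frames. By (3), the threshold $K\asymp\sqrt{\log n}$ is the same with and without separation. When $n\to\infty$ and $D/\log n\to\infty$, the theorems give three regimes.

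| Speed | Tracking error $\mathcal R$ | Segmentation error $\mathcal E$ |
|---|---|---|
| $K\ll1$ | $\asymp\lambda$, as with labels | $\to0$ |
| $1\ll K\ll\sqrt{\log n}$ | $e^{\Theta(K^2)}/n\to0$ | $\to1$ |
| $K\gg\sqrt{\log n}$ | $\to1$ | $\to1$ |

The middle row supports the principle behind [1]. There is a range of speeds at which the hyperplanes can be estimated although their points cannot be assigned.

## 3 Recursive estimation of slowly moving hyperplanes

We begin with the first regime, in which $n$ independent gradient recursions suffice. Each is a variant of the single-hyperplane identifier in [1], equipped with a validation gate as in target tracking [18].

---

**Algorithm 1 (Gated gradient recursion with width $s$)**

For each new point $x$, rescaled so that $\|x\|^2=D-1$, and for each $j$:

1. Compute $y=\hat b_j^\top x$.
2. If $|y|\le s$, replace $\hat b_j$ by $\hat b_j-\frac yD(x-y\hat b_j)$ and normalize it.

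---

**Theorem 3** *Assume (1), a separated motion, and $C\lambda\le s\le c/n$. If initially $\|\hat b_j-b_j(0)\|\le s/2$ for all $j$, then with probability at least $1-CnNTe^{-D/2}$ we have $\|\hat b_j-b_j(t)\|\le s$ for all $j$ throughout frames $0,\dots,T-1$.*

*Proof.* The rescaled point is uniform on a sphere of radius $\sqrt{D-1}$ in its hyperplane. Each of its coordinates there has density at most $C$, and at least $c$ on $[-1,1]$. Given one coordinate, any orthogonal coordinate $\xi$ satisfies $\mathbb Ee^{2|\xi|}\le C$.

Fix $j$, and put $e=\hat b_j-b_j(t)$, $V=\|e\|^2$ and $M=\exp(DV/s^2)$. Suppose that $V\le s^2$. Normalization projects onto the unit ball, so it does not increase the error. As $e^\top\hat b_j=V/2$, an update increases $V$ by at most

$$\tfrac1D\big(-2y\,e^\top x+\tfrac32y^2\big). \tag{4}$$

If $x$ has label $j$, then $e^\top x=y$ and (4) equals $-y^2/(2D)$. If also $V\ge s^2/4$, then $d(\hat b_j,b_j(t))\in[s/3,s]$. In that case $s/6\le|y|\le s$ with probability at least $c$, and the expectation of $M$ shrinks by a constant factor.

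If $x$ has another label, its hyperplane is at distance at least $1/4$ from $\hat b_j$, so $x$ passes the gate with probability at most $Cs$. When it passes, $|e^\top x|\le s(1+|\xi|)$ with $\xi$ as above. By (4), the expectation of $M$ grows by a factor at most $1+Cs$.

Since $s\le c/n$, there is a constant $c_1\in(0,1/2]$ such that each point gives

$$\mathbb EM^+\le(1-c_1/n)M+e^{D/4}/n .$$

Let $\theta=(1-c_1/n)^N$ and $f=e^{D/4}/c_1$. A change of frame adds at most $3s\delta$ to $V$. Since $s\ge C\lambda$, it multiplies $M$ by at most $e^{3D\delta/s}\le\theta^{-1/2}$.

Set $M$ to zero at all steps after the first one at which $V>s^2$. Over one frame, a bound $m$ on $\mathbb EM$ is then replaced by $\theta^{1/2}m+\theta^{-1/2}(1-\theta)f$. Initially $M\le f$. Hence at every step $\mathbb EM\le2\theta^{-1/2}f\le Ce^{D/2}$, using $N\le c_0nD$. At the first exit $M>e^D$. Markov's inequality and a union bound over steps and over $j$ finish the proof. ∎

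## 4 Online estimation of fast moving hyperplanes

In this section, we prove the upper bounds of Theorems 1 and 2. The tracker uses only the last $1/\delta$ frames and has no initial condition. It is not computationally efficient.

**Every path has a quiet scale.** For a path $\beta$ on a window of $W$ frames, let $\|\beta\|_W$ be the root mean square of $\|\beta(t)\|$. The next lemma improves the accuracy of a standard covering by a factor $\sqrt L$, in exchange for a choice among $L$ scales.

**Lemma 1** *Let $q_0\ge L\ge1$ be integers. Let $\Gamma$ be a set of paths on $W$ frames, with steps at most $r/W$ and values within $2r$ of a fixed point. For $q_0<q\le q_0+L$, put $s_q=8r2^{-q}/\sqrt L$. There are sets $\mathcal C_q\subset\Gamma$ with $\log|\mathcal C_q|\le6D2^q$ such that every $\beta\in\Gamma$ satisfies $\|\beta-\gamma\|_W\le s_q/2$ for some $q$ and some $\gamma\in\mathcal C_q$.*

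*Proof.* Expand $\beta$ in the discrete cosine basis, orthonormal for $\|\cdot\|_W$, with coefficients $\beta_k\in\mathbb R^D$, $0\le k<W$. This basis diagonalizes the Laplacian of a path, with eigenvalues $4\sin^2(\pi k/2W)\ge4k^2/W^2$. Hence $\sum_kk^2\|\beta_k\|^2\le r^2/4$.

Let $E_i$ be the part of this sum with $2^i\le k<2^{i+1}$. Since $\sum_q2^{-|i-q|}\le3$, one of the $L$ values of $q$ satisfies

$$\sum_i2^{-|i-q|}E_i\le r^2/L. \tag{5}$$

Fix $q$ and put $w=r2^{-q}/\sqrt L$. We cover the paths satisfying (5) in three parts.

- The coefficients with $k\ge2^q$ have total squared norm at most $w^2$. We discard them.
- For $1\le p\le q$, the block $i=q-p$ has dimension at most $D2^{q-p}$ and squared norm at most $8^pw^2$. We cover it to accuracy $2^{-p/2}w$ with at most $(3\cdot4^p)^{D2^{q-p}}$ points.
- We cover the mean $\beta_0$ to accuracy $w$ with at most $(6\cdot2^q\sqrt L)^D\le(6\cdot4^q)^D$ points.

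The total accuracy is $\sqrt3\,w$, and the logarithms of the cardinalities sum to at most $6D2^q$. Moving each center to a member of $\Gamma$ that it covers gives accuracy $2\sqrt3\,w\le s_q/2$. ∎

**Scoring a candidate path.** Fix the current time $t$ and a radius $r\ge\delta$. We use the last $W=\lfloor r/\delta\rfloor$ frames, so that $NW\ge nDr/(2\lambda)$. Let $\psi(y)=(1-y^2)e^{-y^2/2}$. The score of a path $\gamma$ of unit vectors at width $s$ is

$$Z(\gamma,s)=\frac1{NW}\sum_{t',i}\psi\big(\gamma(t')^\top x_i(t')/s\big).$$

We have $|\psi|\le1$ and $\psi(y)^2\le2e^{-y^2/2}$. For a standard normal $g$, it follows that $\mathbb E\psi(ug)^2\le2(1+u^2)^{-1/2}$. A direct computation gives $\mathbb E\psi(ug)=(1+u^2)^{-3/2}$.

Put $F_j(t')=(1+d(\gamma(t'),b_j(t'))^2/s^2)^{-1/2}$, and write $\langle\cdot\rangle$ for the average over $j$ and $t'$. Then $\mu=\mathbb EZ=\langle F^3\rangle$. The average variance of the summands is at most $v=2\langle F\rangle\le2\mu^{1/3}$. Bernstein's inequality [19] gives

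$$\mathbb P(|Z-\mu|\ge u)\le2\exp\Big(-\frac{c\,nDr}{\lambda}\cdot\frac{u^2}{v+u}\Big). \tag{6}$$

Take a maximal $r$-separated subset of the unit sphere, in the Euclidean norm. For each net point $z$, let $\Gamma(z)$ be the set of paths of unit vectors on the window that have speed at most $\delta$ and end within $r$ of $z$. Lemma 1 provides sets $\mathcal C_q(z)$. We say that $z$ is *accepted* if $Z(\gamma,s_q)\ge1/(3n)$ for some $q$ and some $\gamma\in\mathcal C_q(z)$.

**From coarse to fine radii.** Level $i\ge0$ uses the radius $r_i=2^ir_0$. The top level is the first with $r_i\ge1/20$. With $A$ a large constant, we choose the parameters as follows.

- For separated motions: $L=\lceil A(1+K^2)\rceil$, $\ r_0=A\lambda8^L$, and $q_0=L+i$ at level $i$.
- For arbitrary motions: $L=\lceil\frac14\log_2n\rceil$, $\ r_0=AK/\sqrt L$, and $q_0=\lceil\frac13\log_2n\rceil+3$.

Our goal is an expected error of at most $Cr_0$, so we may assume $r_0\le1/20$.

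In the separated case we may also assume $r_0\le n^{-1/3}/20$. Otherwise $Ke^{CK^2}\ge cn^{2/3}$. Raising this to the power $3/2$ and using $\sqrt K\le e^{K^2}$ gives $\lambda e^{CK^2}\ge c$ for a larger $C$, and the upper bound in (2) is then trivial.

---

**Algorithm 2 (Multiscale search at time $t$)**

1. At the top level, let $\mathcal Z_i$ be the set of accepted points. If it is empty, return any unit vector.
2. For each lower level $i$ in turn, let $\mathcal Z_i$ be the set of accepted points within distance $3r_i$ of $\mathcal Z_{i+1}$. If $\mathcal Z_i$ is empty or $d_H(\mathcal Z_i,\mathcal Z_{i+1})>13r_i$, discard it and go to Step 3.
3. Let $\mathcal Z$ be the last set kept. Return a subset of at most $n$ elements that is closest to $\mathcal Z$ in $d_H$.

---

Level $i$ *succeeds* if the net point nearest to each $b_j(t)$ is accepted, and no net point $z$ with $6r_i\le d(z,B(t))\le20r_i$ is accepted. There are at most $2n\,59^D$ points of the latter kind, which we call *far*.

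**Lemma 2** *Level $i$ fails with probability at most $4^{-i}$.*

*Proof.* Write $r=r_i$ and $s=s_q$. If $z$ is nearest to $b_j(t)$, Lemma 1 gives $q$ and $\gamma\in\mathcal C_q(z)$ with $\|\gamma-b_j\|_W\le s/2$. As $(1+y)^{-3/2}\ge1-\frac32y$, this *true* candidate has $\mu\ge3/(5n)$. If $z$ is far, every $\gamma\in\Gamma(z)$ stays at distance at least $3r$ from all the normals throughout the window.

*Separated motions.* Here $s\le r_0\le n^{-1/3}/20$. At each time at most one normal is at distance less than $1/4$ from $\gamma$. Hence $v\le2/n+8s$ for every candidate, and a far candidate has

$$\mu\le\frac1n\Big(\frac s{3r}\Big)^3+(4s)^3\le\frac1{6n}.$$

Either kind of error thus requires a deviation $u=1/(6n)$. The magnitude of the exponent in (6) is at least

$$\frac{cDr}{\lambda(1+ns)}\ge cD\min\Big\{\frac r\lambda,\ \frac{r}{Ks}\Big\}\ge c\sqrt A\,D2^q .$$

We used $r/\lambda\ge A2^q$ and $r/s=2^q\sqrt L/8$. Note also that $q>i$.

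*Arbitrary motions.* Here $c/n\le s/r\le n^{-1/3}/2$. A far candidate has $\mu\le(s/3r)^3\le1/(6n)$ and $v\le s/r$. With $u=1/(6n)$, the exponent is at least

$$c\,\frac{Dr}K\cdot\frac rs\ge cA\,2^iD2^q .$$

For a true candidate take $u=\mu/3$, so that $v+u\le3\mu^{1/3}$. The exponent is then at least

$$c\,\frac{nDr}{\lambda}\,\mu^{5/3}\ge cA\,2^iD\,\frac{n^{1/3}}{\sqrt L}\ge cA\,2^iD .$$

In both cases, for large $A$, a true candidate is rejected with probability at most $2e^{-20D2^i}$. A far candidate in $\mathcal C_q(z)$ passes with probability at most $2e^{-20D\max\{2^q,2^i\}}$. A union bound over $j$, $z$, $q$ and $\gamma$ gives $4ne^{-2D2^i}$, which is at most $4^{-i}$ by (1). ∎

*Proof of the upper bounds in Theorem 1.* Suppose that all levels from $i$ upward succeed. We claim that $\mathcal Z_i$ is kept, that each $b_j(t)$ is within $r_i$ of $\mathcal Z_i$, and that each point of $\mathcal Z_i$ is within $6r_i$ of $B(t)$.

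This is clear at the top level. Assume it for $i+1$. The net point nearest to $b_j(t)$ is within $r_i+2r_i$ of $\mathcal Z_{i+1}$, so it belongs to $\mathcal Z_i$. Each point of $\mathcal Z_i$ is within $3r_i+12r_i$ of $B(t)$, hence within $6r_i$, because no far point is accepted. Finally $d_H(\mathcal Z_i,\mathcal Z_{i+1})\le12r_i+r_i$, which proves the claim.

The remaining levels move the set by at most $13r_i$ in total, so $d_H(\mathcal Z,B(t))\le19r_i$. The $n$ points of $\mathcal Z$ nearest to the true normals form a subset within $38r_i$ of $\mathcal Z$. The output therefore has error at most $57r_i$. Summing over the highest level that fails,

$$\mathbb E\,d_H(\hat B(t),B(t))\le57r_0+\sum_i114\,r_i4^{-i}\le Cr_0 .$$

The two choices of $r_0$ give the upper bounds in (2) and (3). ∎

Two variants follow from the same proof. If labels are given, we score each hyperplane on its own points only. The terms due to the other hyperplanes disappear, a constant $L$ suffices, and the error is $O(\lambda)$ at every speed. If the points carry additive $\mathcal N(0,\nu^2I)$ noise with $\nu\le\lambda$, then $d^2$ becomes $d^2+\nu^2$ in $F_j$. All widths are at least $10\lambda$, so the bounds above are unchanged.

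**Segmentation of the points.** We now prove the upper bound in Theorem 2, for which we may assume $K\le1$. Attach to a point $x$ of frame $t$ the vector $\hat b\in\hat B(t-1)$ that minimizes $|\hat b^\top x|$. Let $e=d_H(\hat B(t-1),B(t))$, so that $\mathbb Ee\le C\lambda$.

Condition on the past and on the label $j$ of $x$, and choose $a\in\hat B(t-1)$ within $e$ of $b_j(t)$. An error requires $|a'^\top x|\le|a^\top x|$ for some $a'\in\hat B(t-1)$ with $d(a',b_j(t))\ge1/4$.

For centered jointly Gaussian $X,Y$ with standard deviations $\nu_X,\nu_Y$, we have $\mathbb P(|X|\le|Y|)\le2\nu_Y/\nu_X$. Indeed, if $\nu_Y\le\nu_X/2$, the event forces a standard Cauchy variable to be at most $2\nu_Y/\nu_X$ in absolute value. Hence $\mathcal E\le8n\,\mathbb Ee\le CK$. ∎

## 5 The speed limit for segmentation

In this section, we prove the lower bound in Theorem 2. We also show that $\mathcal R\ge c\min\{1,\lambda\}$, even when labels are given. The norm of a point is independent of its direction and carries no information.

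**The overlap of two hyperplanes.** Let $\sigma$ be the uniform law on the unit sphere, and $\sigma_b$ the uniform law on its intersection with $b^\perp$. Let $f_b^\epsilon$ be the density with respect to $\sigma$ of the uniform law on the slab $\{|b^\top x|\le\epsilon\}$.

**Lemma 3** *There is a number $\kappa\le1$ such that $\mathbb E[\kappa/d(a,b)]\le1$ for uniform $b$ and fixed $a$, and such that, uniformly in $a,b$ as $\epsilon\to0$,*

$$\int f_a^\epsilon f_b^\epsilon\,d\sigma\le(1+o(1))\frac{\kappa}{d(a,b)} .$$

*If $b,b'$ are independent and have the same law, then $\mathbb E\,\sigma_b(S)\le\big(\sigma(S)\,\mathbb E[1/d(b,b')]\big)^{1/2}$ for every Borel set $S$.*

*Proof.* Let $p_1,p_2$ be the densities at the origin of the projections of $\sigma$ onto a line and a plane. The planar density is largest at the origin, and the two strips meet in a parallelogram of area $4\epsilon^2/d(a,b)$. This gives the bound with $\kappa=p_2/p_1^2$, and the integral converges to $\kappa/d(a,b)$ when $a\ne\pm b$.

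The integral has mean $1$ for uniform $b$, so Fatou's lemma gives $\mathbb E[\kappa/d]\le1$. Since $d\le1$, also $\kappa\le1$.

For the last claim, the densities $\mathbb Ef_b^\epsilon$ have squared $L^2(\sigma)$ norm at most $(1+o(1))\mathbb E[1/d(b,b')]$. The corresponding measures converge weakly to $\mathbb E\sigma_b$, which therefore has a density obeying the limiting bound. Apply Cauchy–Schwarz. ∎

**A short excursion.** By (1), there are unit vectors $a_1,\dots,a_n$ with $|a_j^\top a_k|\le1/100$ for $j\ne k$. Put $\tau=\lfloor nD/(20N)\rfloor$ and $\eta=\min\{\delta\tau,1/10\}$, so that $\eta\asymp\min\{\lambda,1\}$. Draw independent uniform unit vectors $U_j\in a_j^\perp$, and let

$$b_j(t)\ \propto\ a_j+\eta\,(1-|t|/\tau)_+\,U_j .$$

This is a separated motion of speed at most $\delta$.

Reveal every point and label except $x_1(0)$ and its label. Let $m_j$ be the number of revealed points with label $j$ and $|t|<\tau$. Its mean is at most $D/10$, so $\mathbb P(\max_jm_j>D/2)\le n(e/5)^{D/2}\le1/(2n)$.

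Let $V_j$ be the span of the projections of these $m_j$ points onto $a_j^\perp$. Reveal also the projection $U_j^\parallel$ of $U_j$ onto $V_j$, and call all the revealed information $\mathcal F$. The joint law of $U_j$ and the points with label $j$ is invariant under orthogonal maps fixing $a_j$. Hence, given $\mathcal F$,

$$U_j=U_j^\parallel+\rho_j\omega_j,$$

where $\rho_j=\operatorname{dist}(U_j,V_j)$ and $\omega_j$ is a uniform unit vector orthogonal to $a_j$ and $V_j$.

Given $U_j$ and $m_j=m\le D/2$, the coordinates of the $m$ points along $U_j$ form a Gaussian vector $\xi$ with variances at most $1$. Their components orthogonal to $a_j$ and $U_j$ form an independent standard Gaussian $(D-2)\times m$ matrix $Y$. Least squares gives $\rho_j^{-2}=1+\xi^\top(Y^\top Y)^{-1}\xi$. The mean of this quantity is at most $1+m/(D-m-3)\le3$.

Let $b'$ be a conditionally independent copy of the motion given $\mathcal F$. Then $d(b_j(0),b_j'(0))\ge c\eta\rho_j\|\omega_j-\omega_j'\|$. Since $\mathbb E\|\omega_j-\omega_j'\|^{-1}\le C$ in dimension at least three,

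$$\mathbb E\big[H_j\mathbf 1\{m_j\le D/2\}\big]\le C/\eta,\qquad\text{where } H_j=\mathbb E\big[1/d(b_j(0),b'_j(0))\mid\mathcal F\big]. \tag{7}$$

*Proof of the lower bound in Theorem 2.* Condition on $\mathcal F$, on $\|x_1(0)\|$ and on any internal randomness of the segmenter. Let $S_j$ be the set of directions of $x_1(0)$ for which its answer is within $0.35$ of $a_j$. These sets are disjoint, and a correct answer for label $j$ requires the direction to lie in $S_j$. By Lemma 3, Cauchy–Schwarz and (7), the probability of a correct answer is at most

$$\frac1{2n}+\frac1n\,\mathbb E\sum_j\mathbf 1\{m_j\le D/2\}\sqrt{\sigma(S_j)H_j}\ \le\ \frac1{2n}+\frac C{\sqrt{n\eta}} .$$

Since $n\eta\asymp\min\{K,n\}$, the claim follows. ∎

**Tracking with labels.** Repeat the argument with $x_1(0)$ and its label also revealed. By (7) and Cauchy–Schwarz, $\mathbb E\,d(b_1(0),b_1'(0))\ge c\eta$. The other normals are much farther from $b_1(0)$, so every estimator satisfies

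$$\mathbb E\,d_H(\hat B(0),B(0))\ge\tfrac12\,\mathbb E\,d_H(B(0),B'(0))\ge c\min\{1,\lambda\}.$$

This proves the lower bound in (2) when $K$ is at most a constant $K_0$.

## 6 The speed limit for tracking

We now assume $K\ge K_0$, with $K_0$ large. We construct a random motion whose data are close, in relative entropy per point, to points drawn uniformly from the sphere.

**Random polygons.** A *random polygon with spacing $\tau$* is the linear interpolation $u(t)$ of independent uniform unit vectors placed at the multiples of the integer $\tau$.

**Lemma 4** *Let $u$ be a random polygon with spacing $\tau$.*

*(a) If $E$ is a subspace of dimension at most $2$ and $x\le1/4$, then $\mathbb P(\operatorname{dist}(u(t),E)\le x)\le(2x)^{D/2}$.*

*(b) Let $F_i\ge1$ be a function of $u(t_i)$, where the $t_i$ lie in $[0,T]$ and at most $p$ of them, counted with multiplicity, lie in each interval $[k\tau,(k+1)\tau)$. If $\mathbb EF_i^{2p}\le1+\theta$ for all $i$, then $\mathbb E\prod_iF_i\le e^{\theta(T+1)}$.*

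*Proof.* (a) One vertex $U$ has weight at least $1/2$ in $u(t)$. Condition on the other. Then $\operatorname{dist}(u(t),E)\ge\frac12\operatorname{dist}(U,E')$ for a three-dimensional subspace $E'$. The square of the last distance has law $\mathrm{Beta}(\frac{D-3}2,\frac32)$. The probability is thus at most $C\sqrt D\,(2x)^{D-3}\le(2x)^{D/2}$.

(b) Let $Y_k$ be the product over the $k$th interval. Hölder's inequality gives $\mathbb EY_k^2\le1+\theta$. The $Y_k$ with even $k$ are independent, and so are those with odd $k$. Apply Cauchy–Schwarz to these two products. ∎

**A motion that is rough at all scales.** Let $c_2$ be a small constant. Let $L\ge0$ be the largest integer with $L+1\le c_2K^2$ and $10^L\le n/\sqrt{2\log n}$. For $0\le\ell\le L$, put

$$s_\ell=\frac{10^\ell}{100n},\qquad\qquad\tau_\ell=10^\ell\Big\lfloor\frac{10^{-6}nD}{N}\Big\rfloor .$$

Fix $r\in[\delta/2,1]$, to be chosen later. Put $\tau=\lceil8r/\delta\rceil\le10r/\delta$ and $T=D^2\tau$. For $0\le t\le T$, define $b_j(t)=y_j(t)/\|y_j(t)\|$, where

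$$y_j(t)=(1-r)a_j+r\,u_j(t)+\sum_{\ell=0}^Ls_\ell\,u_{j\ell}(t). \tag{8}$$

Here $a_j$ is a uniform unit vector, $u_j$ and $u_{j\ell}$ are random polygons with spacings $\tau$ and $\tau_\ell$, and all of these are independent. We call $u_{j\ell}$ the *level $\ell$* of the motion. Let $U_{jk}=u_j(k\tau)$ for $0\le k\le D^2$, and let $\Theta$ collect all the $a_j$ and $U_{jk}$.

For $t<0$, freeze $b_j(t)$ at the point nearest to $b_j(0)$ in a fixed $\min\{\delta,1/100\}$-net of the sphere. Do the same for $t>T$, using $b_j(T)$. Let $\zeta$ be the list of these $2n$ net points. Since $\delta\ge1/(n^2D)$, it takes at most $e^{2nD^2}$ values.

We also have $T\le10n^2D^3$. We call a quantity *negligible* if it is at most $(nD)^Ce^{-cD}$. For large $C_0$, such a quantity is below any prescribed constant multiple of $1/n$.

Let $G$ be the event that all pairs of vectors in $\Theta$ have inner product at most $1/100$ in absolute value. Call the labels *balanced* if, within $[0,T]$, each label occurs at most $D/8$ times in each interval $[k\tau_0,(k+1)\tau_0)$. The expected count is at most $10^{-6}D$. Both events fail with negligible probability.

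On $G$, the first two terms of (8) form a convex combination of three nearly orthogonal unit vectors. The last term has norm at most $\frac{10}9s_L$, and $s_L\le1/100$. Therefore, if $b$ and $b'$ share $\Theta\in G$, then for $0\le t\le T$

$$\tfrac12\le\|y_j(t)\|\le1+2s_L,\qquad\qquad|b_j(t)^\top b_k'(t)|\le\tfrac14\quad(j\ne k). \tag{9}$$

This remains true if some levels are deleted. In particular, the motion is separated.

To bound the speed, notice that a step of the last term of (8) equals $s_0/\tau_0\le C\delta/K$ times a signed sum of $2(L+1)$ independent uniform unit vectors. Each coordinate of this sum is sub-Gaussian with variance proxy $2(L+1)/D$. A $\frac12$-net of $5^D$ directions shows that its norm exceeds $8\sqrt{L+1}$ with probability at most $e^{-2D}$. Normalization is $2$-Lipschitz under (9). Hence, except with negligible probability, all steps of the $b_j$ are at most

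$$2\big(\delta/4+C\delta\sqrt{L+1}/K\big)\le\delta,$$

provided $c_2$ is small.

**The data are nearly uniform.** Let $X$ be the directions of the points in frames $0,\dots,T$, and let $Q$ be the law of as many independent uniform directions. Let $\tilde P_\Theta$ be the law of $X$ given $\Theta$ and given that the labels are balanced.

**Proposition 1** $\ \ \mathbb E\big[\mathrm{KL}(\tilde P_\Theta\|Q)\mid G\big]\le C\big(1+NT10^{-L}\big)$.

*Proof.* We use a second moment argument with two modifications. A penalty removes collective fluctuations of the $n$ normals, and the conditioning on balanced labels controls the singularity in Lemma 3.

*Step 1: reduction to two copies.* Fix $\Theta\in G$. Replace each $\sigma_b$ by the density $f_b^\epsilon$. By lower semicontinuity of relative entropy, it suffices to bound the limit inferior as $\epsilon\to0$.

Let $\Lambda_b(X)$ be the density of the data given the motion $b$, with unconditioned labels. Put $\Lambda=\mathbb E_b\Lambda_b$. For a bounded function $\phi(b)\ge0$, put $\Lambda^\phi=\mathbb E_b[e^{-\phi(b)}\Lambda_b]$. Since $\Lambda^\phi/\Lambda=\mathbb E[e^{-\phi}\mid X]$, Jensen's inequality gives

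$$\log\Lambda\le\log\Lambda^\phi+\mathbb E[\phi\mid X].$$

Conditioning on balanced labels, denoted by $\tilde{\mathbb E}$, increases probabilities by a factor at most $2$ and leaves the law of $b$ unchanged. Thus

$$\mathrm{KL}(\tilde P_\Theta\|Q)\le\log2+2\,\mathbb E\phi+\tilde{\mathbb E}\log\Lambda^\phi\le\log2+3\,\mathbb E\phi+\log\tilde{\mathbb E}\big[e^{-\phi(b)}\Lambda^\phi(X)\big].$$

Let $b'$ be a second motion with the same $\Theta$ and independent levels. Integrating out $X$ with Lemma 3 and letting $\epsilon\to0$, we obtain

$$\mathrm{KL}(\tilde P_\Theta\|Q)\le\log4+3\,\mathbb E\phi+\log\mathbb E\Big[\mathbf 1_{\rm balanced}\,e^{-\phi(b)-\phi(b')}\prod_{t,i}m_{J_i(t)}(t)\Big], \tag{10}$$

where $m_j(t)=\frac1n\sum_k\kappa/d(b_j(t),b'_k(t))$. We now bound $m_j(t)$, omitting $t$ from the notation.

*Step 2: the terms with $k\ne j$.* Truncate the series of $\kappa/\sqrt{1-z^2}$ to

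$$g(z)=\kappa\sum_{p=0}^{\lceil\log n\rceil}\binom{2p}p4^{-p}z^{2p}\ \ge0 .$$

The remainder is at most $C/n$ for $|z|\le1/4$, and $g(1)\le C\sqrt{\log n}$. Let $\bar b_j$ be $b_j$ with level $0$ deleted, so that $\|b_j-\bar b_j\|\le2s_0\le1/n$. By (9),

$$\kappa/d(b_j,b_k')\le g(\bar b_j^\top\bar b'_k)+C/n\qquad(k\ne j).$$

We can write $g(a^\top b)=\Psi(a)^\top\Psi(b)$, where $\Psi$ stacks weighted Veronese maps. For uniform $b$, the mean $g_0=\mathbb Eg(a^\top b)$ does not depend on $a$, and $g_0\le1$ by Lemma 3. Hence $\Phi=\Psi-\mathbb E\Psi$ satisfies $\Phi(a)^\top\Phi(b)=g(a^\top b)-g_0$. Define

$$h(t)=\frac1n\sum_j\Phi(\bar b_j(t)),\qquad\qquad\phi(b)=\frac N2\sum_{t=0}^T\|h(t)\|^2 .$$

With $h'$ defined in the same way from $b'$,

$$\frac1{n^2}\sum_{j,k}g(\bar b_j^\top\bar b_k')=g_0+h^\top h'\le1+\tfrac12\|h\|^2+\tfrac12\|h'\|^2. \tag{11}$$

Before conditioning on $\Theta$, the vectors $\bar b_1(t),\dots,\bar b_n(t)$ are independent and uniform. Thus $\mathbb E\|h(t)\|^2\le g(1)/n\le C10^{-L}$, and

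$$\mathbb E[\phi\mid G]\le CNT10^{-L}. \tag{12}$$

*Step 3: the term with $k=j$.* Let $\Delta_j$ be the distance from $y_j'$ to the line $\mathbb Rb_j$. By (9), $d(b_j,b_j')\ge\Delta_j/2$. Let $y'_{j\ell}$ be $y_j'$ with all levels below $\ell$ deleted, so that $\|y_j'-y'_{j\ell}\|\le s_\ell/9$. For $1\le\ell\le L$, put

$$\chi_{j\ell}=\mathbf 1\{\operatorname{dist}(y'_{j\ell},\mathbb Rb_j)\le s_\ell/4\}.$$

If $\Delta_j\le s_{\ell-1}=s_\ell/10$, then $\chi_{j\ell}=1$. Considering the smallest such $\ell$, if there is one, we find

$$\frac1{\max\{\Delta_j,s_0/4\}}\le\frac{10}{s_L}+\sum_{\ell=1}^L\frac{100\chi_{j\ell}}{s_\ell}.$$

Together with Step 2, this gives $m_j\le\tilde m_jF_j$, where $F_j=\max\{1,s_0/(4\Delta_j)\}$ and

$$\tilde m_j=\frac1n\sum_kg(\bar b_j^\top\bar b_k')+\frac1n\Big(C+\frac{20}{s_L}+\sum_{\ell=1}^L\frac{200\chi_{j\ell}}{s_\ell}\Big).$$

Neither $\tilde m_j$ nor $\phi(b')$ depends on level $0$ of $b'$.

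*Step 4: integrating level $0$ of $b'$.* Fix $b$, balanced labels, and the other levels of $b'$. The ratio $\Delta_j/s_0$ is at least the distance from $u'_{j0}$ to the span of $b_j$ and $y'_{j1}$. Lemma 4(a) gives $\mathbb P(F_j>z)\le(2z)^{-D/2}$ for $z\ge1$, whence $\mathbb EF_j^{D/4}\le1+2^{-D/2}$. Applying Lemma 4(b) to each $j$ with $p=D/8$,

$$\mathbb E\prod_{t,i}F_{J_i(t)}(t)\le\exp\big(n(T+1)2^{-D/2}\big)\le2 .$$

*Step 5: integrating the labels.* We now drop the indicator in (10). Averaging $\prod_{t,i}\tilde m_{J_i(t)}(t)$ over independent uniform labels gives $\prod_t\big(\frac1n\sum_j\tilde m_j(t)\big)^N$. By (11) and $1+x\le e^x$, this is at most

$$\exp\Big(\phi(b)+\phi(b')+CNT10^{-L}\Big)\ \prod_{\ell=1}^L\prod_{j,t}\exp\Big(\frac{200N\chi_{j\ell}(t)}{n^2s_\ell}\Big).$$

The terms $\phi(b)$ and $\phi(b')$ cancel those in (10).

*Step 6: integrating the remaining levels.* We integrate levels $1,\dots,L$ of $b'$ in this order. When level $\ell$ is reached, only the factors with index $\ell$ still depend on it. If $\chi_{j\ell}=1$, then $u'_{j\ell}$ is within $1/4$ of the span of $b_j$ and $y'_{j,\ell+1}$. By Lemma 4(a), this has conditional probability at most $2^{-D/2}$. Moreover,

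$$2\tau_\ell\cdot\frac{200N}{n^2s_\ell}\le0.04\,D .$$

So Lemma 4(b) applies with $p=\tau_\ell$ and $\theta=e^{0.04D}2^{-D/2}\le2^{-D/4}$. All these factors together contribute at most $\exp(nL(T+1)2^{-D/4})\le2$.

The last term of (10) is therefore at most $\log4+CNT10^{-L}$. Averaging over $\Theta\in G$ and using (12) proves the proposition. ∎

**From relative entropy to tracking error.** Consider any estimator, possibly a batch one. The frames outside $[0,T]$ can be simulated from $\zeta$. After fixing independent randomness, we may thus regard the estimator as a function of $(X,\zeta)$. Define

$$\gamma_{jk}=\max_{\hat b\in\hat B(k\tau)}\big\|\operatorname{proj}_{\operatorname{span}(a_j,\hat b)}U_{jk}\big\|^2 .$$

Let $\tilde P$ be the law of $(\Theta,X)$ given $G$ and balanced labels. Let $\bar Q$ be the product of the unconditioned law of $\Theta$ with $Q$. By Proposition 1, $\mathrm{KL}(\tilde P\|\bar Q)\le C(1+NT10^{-L})$.

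Under $\bar Q$, given $X$ and the $a_j$, the $U_{jk}$ are independent and uniform. If $\Pi$ is a projection of rank at most $2$, then $\mathbb E\exp(D\|\Pi U\|^2/4)\le2$ for uniform $U$. This follows from Jensen's inequality, by comparison with a standard Gaussian vector. So for each fixed value substituted for $\zeta$,

$$\mathbb E_{\bar Q}\exp\Big(\frac D4\sum_{j,k}\gamma_{jk}\Big)\le(2n)^{n(D^2+1)} .$$

We apply the inequality $\mathbb E_{\tilde P}F\le\mathrm{KL}(\tilde P\|\bar Q)+\log\mathbb E_{\bar Q}e^F$ [19] to the maximum $F$ of $\frac D4\sum\gamma_{jk}$ over all values of $\zeta$. This yields

$$\frac D4\sum_{j,k}\tilde{\mathbb E}\gamma_{jk}\le C(1+NT10^{-L})+2nD^2+n(D^2+1)\log(2n),$$

where $\tilde{\mathbb E}$ now conditions on both events. Since $T\le10D^2r/\delta$, the average $\bar\gamma$ of the numbers $\tilde{\mathbb E}\gamma_{jk}$ satisfies

$$\bar\gamma\le C\Big(\frac r{\lambda10^L}+\frac{\log n}D\Big). \tag{13}$$

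By (8) and (9), every $\hat b\in\hat B(k\tau)$ has

$$d(b_j(k\tau),\hat b)\ge\frac{r\sqrt{1-\gamma_{jk}}-2s_L}{1+2s_L},\qquad\text{so that}\qquad d(b_j(k\tau),\hat b)\ge r(1-\gamma_{jk})-4s_L .$$

Removing the conditioning, and discarding the motions that violate the speed bound, changes the expected error by a negligible amount. Therefore

$$\mathcal R\ge r(1-\bar\gamma)-4s_L-\frac1{8n}. \tag{14}$$

*Proof of the lower bounds in Theorem 1.* Take $r=\min\{1,c_3\lambda10^L\}$, with $c_3$ so small and $C_0$ so large that (13) gives $\bar\gamma\le1/2$. The requirement $r\ge\delta/2$ holds when $c_0\le c_3$.

We have $s_L=\lambda10^L/(100K)$ and $s_L\le1/100$. For $K_0\ge1/c_3$, it follows that $4s_L\le r/4$ and $r\ge1/n$. Then (14) gives $\mathcal R\ge r/8$. By the definition of $L$,

$$\mathcal R\ge c\min\Big\{1,\ \lambda10^{c_2K^2},\ \frac K{\sqrt{\log n}}\Big\}.$$

If $K\ge\sqrt{\log n}$, the third entry is at least $1$. Otherwise $\lambda e^{K^2/2}\le K/\sqrt n\le K/\sqrt{\log n}$. In both cases the lower bound in (2) follows.

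For (3), we may assume that $K$ exceeds a large multiple of $\sqrt{\log n}$, as the claim is trivial otherwise. Then $10^L\ge cn/\sqrt{\log n}$, so $\lambda10^L\ge cK/\sqrt{\log n}$. Also $s_L\le1/\sqrt{\log n}$. Taking $r=1$ in (13) and (14) completes the proof. ∎

## 7 Conclusions

For isotropic samples from equally likely hyperplanes, and under (1), online hyperplane clustering is governed by the single number $K=n^2D\delta/N$. For separated motions with small $K$, labels improve the tracking error by at most a constant factor. Segmentation fails once $K$ is large, whereas tracking remains possible until $K$ is of order $\sqrt{\log n}$.

Our tracker for the intermediate regime is an exhaustive search, and our efficient recursion needs small $K$ and an accurate start. We do not know whether a polynomial-time method can track when $1\ll K\ll\sqrt{\log n}$. The exact constant in the threshold, and its form for anisotropic data, also remain open.
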